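\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{A Reflection Approach for Gaussian Processes Conditioned on Functional Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process whose values are known on a compact set is commonly approximated by conditioning on finitely many points of that set. Brown, Kiessler, and Nicholson showed that, as the points become dense, these approximations converge weakly in the space of continuous functions to a process with a projected kernel. We give a short proof of their theorem. Up to its mean, each conditioned process is the average of the prior and a reflected copy of the prior. All of the copies have the same law, so convergence on the whole domain reduces to convergence at finitely many points. The proof uses no tightness criterion, compactness theorem for measures, martingale, or random series of functions. It yields convergence in probability in the supremum norm, and it applies to every prior with continuous paths.
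\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian processes (GPs) are a standard way to interpolate an unknown function while keeping track of uncertainty. Sometimes the function is known on an entire subset $T_0$ of its domain $T$, such as the boundary. A modeler can then condition on a large finite sample from $T_0$. This practice is justified if the resulting random functions have a limit that does not depend on how the sample was chosen.

To be specific, let $T_0\subset T\subset\mathbb{R}^d$ be nonempty compact sets, let the prior be $\GP(\mu,k)$, and let $g$ give the known values on $T_0$. Fix a dense sequence $t_1,t_2,\ldots$ in $T_0$. Conditioning on the values at $\bt=(t_1,\ldots,t_N)$ gives the GP with mean and covariance
\begin{equation}\label{eq:finite}
\begin{split}
\mu^N(s)&=\mu(s)+k(s,\bt)\,k(\bt,\bt)^{+}\,(g(\bt)-\mu(\bt)),\\
k^N(s,t)&=k(s,t)-k(s,\bt)\,k(\bt,\bt)^{+}\,k(\bt,t),
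\end{split}
\end{equation}
where $^{+}$ denotes the inverse, or the Moore--Penrose inverse if the matrix is singular. Write $k_s=k(\cdot,s)$, and let $\cH(T_0)$ be the reproducing kernel Hilbert space (RKHS) of $k$ restricted to $T_0\times T_0$. Brown, Kiessler, and Nicholson \cite{BKN} define the \emph{projected kernel Gaussian process} by
\begin{equation}\label{eq:infinite}
\begin{split}
\mu^\infty(s)&=\mu(s)+\langle k_s|_{T_0},\,(g-\mu)|_{T_0}\rangle_{\cH(T_0)},\\
k^\infty(s,t)&=k(s,t)-\langle k_s|_{T_0},\,k_t|_{T_0}\rangle_{\cH(T_0)}.
\end{split}
\end{equation}
Their main result \cite[Theorem 3.6]{BKN} is that $\GP(\mu^N,k^N)$ converges weakly in $C(T)$ to $\GP(\mu^\infty,k^\infty)$. It assumes that $\mu$ is continuous, that $k$ is H\"older continuous and universal on $T_0$, and that $g|_{T_0},\mu|_{T_0}\in\cH(T_0)$. Our purpose is to give a simpler proof.

\paragraph{Related Work}
The proof in \cite{BKN} first establishes convergence of the finite-dimensional distributions. It then derives a H\"older estimate for $k^N$ that is uniform in $N$, applies the Kolmogorov--Chentsov tightness criterion, and concludes with Prohorov's theorem. Steinwart \cite[Theorem 3.3]{Steinwart} proves weak convergence, for almost every observation, in the much wider setting of separable Banach spaces. His tools are regular conditional probabilities and vector-valued martingales. Martingales were used earlier by Owhadi and Scovel \cite{OS} in Hilbert space, and Travelletti and Ginsbourger \cite{TG} treat infinitely many observations with the It\^o--Nisio theorem \cite{IN}. The result can also be deduced from the ideal property of $\gamma$-radonifying operators and its consequence \cite[Corollary 6.5]{vN}. That route first needs a theorem identifying a continuous prior with a limit of finite-rank operators.

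The ingredients of our proof are classical. Writing part of a symmetric sum as the average of the whole sum and a sign-changed copy is L\'evy's symmetrization device, familiar from proofs of L\'evy's inequality and the It\^o--Nisio theorem \cite[Chapter 2]{LT}. For finite $N$, our coupling agrees with Matheron's rule for conditional simulation; see \cite{Wilson}. Subsection \ref{sec:constr} is Aronszajn's argument for restricting a kernel \cite{Aronszajn}, and the description of \eqref{eq:finite} and \eqref{eq:infinite} by strongly convergent projections is that of \cite{BKN}.

\paragraph{Contributions}
What we add is a direct passage from projections to sample paths. If $Q$ is an orthogonal projection, then
\[
I-Q=\tfrac12\big(I+(I-2Q)\big),
\]
and the reflection $I-2Q$ preserves inner products. Hence a centered conditioned process is the average of two copies of the centered prior, whether it is conditioned on finitely many points or on all of $T_0$. It inherits continuity from the prior, and no regularity estimate for the conditional kernels is needed. Convergence then follows from one triangle inequality, \eqref{eq:key} below. This replaces the uniform H\"older estimate, the tightness criterion, and Prohorov's theorem, and none of the Banach space theorems above is used in their place. The argument also dispenses with universality, and it uses H\"older continuity only to know that the prior has continuous paths. We claim the simplification, rather than this added generality, which is also within reach of the abstract theories.

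Section \ref{sec:prelim} fixes notation and treats finitely many observations. Section \ref{sec:general} proves the theorem and derives an error bound from the same inequality. Section \ref{sec:final} concludes. So that the paper is self-contained, Appendix \ref{app} gives the textbook argument for continuity of the prior.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k$ is a continuous, symmetric, positive semi-definite kernel on $T$, the mean $\mu$ is continuous, and $(g-\mu)|_{T_0}\in\cH(T_0)$.

\subsection{Definitions and Overview}

Let $\cH$ be the RKHS of $k$ on $T$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. It is the closed span of the sections $k_t$, and $f(t)=\langle f,k_t\rangle$ for $f\in\cH$. Since $\|k_s-k_t\|^2=k(s,s)-2k(s,t)+k(t,t)$, the map $t\mapsto k_t$ is continuous. Thus $\cH$ is separable, its elements are continuous, and
\[
\|f\|_\infty\le\kappa\|f\|,\qquad \kappa:=\max_{t\in T}\|k_t\|.
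\]
Take an orthonormal basis $\{e_j\}$ of $\cH$ and independent standard normal variables $\{\xi_j\}$, and put $W(f)=\sum_j\langle f,e_j\rangle\xi_j$, a scalar series converging in $L^2$. The map $W$ is linear, and its values are jointly Gaussian and centered, with $E[W(f)W(f')]=\langle f,f'\rangle$.

\begin{definition}
A \emph{copy} is a centered Gaussian process on $T$ with covariance $k$. The prior is \emph{sample continuous} if some copy has continuous paths.
\end{definition}

For $f\in C(T)$, let $w_\delta(f)=\sup\{|f(s)-f(t)|:\ |s-t|<\delta\}$. The following two facts are standard.

\begin{lemma}\label{lem:copy}
If the prior is sample continuous, then every copy has a continuous version. The number $m(\delta)=E[1\wedge w_\delta(Y)]$ is the same for all continuous copies $Y$, and $m(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $S\subset T$ be countable and dense. The law of $Y|_S$ is the same for every copy $Y$, so $Y|_S$ is almost surely uniformly continuous. Its continuous extension to $T$ is a version of $Y$, because $Y_s\to Y_t$ in $L^2$ as $s\to t$. For a continuous copy, $w_\delta(Y)$ can be computed on $S$, so its law does not depend on the copy. Dominated convergence gives $m(\delta)\to0$.
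\end{proof}

\begin{lemma}\label{lem:holder}
If $k$ is $\gamma$-H\"older continuous for some $\gamma>0$, then the prior is sample continuous.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Finite Case}

Let $Q_N$ be the orthogonal projection of $\cH$ onto $V_N=\mathrm{Span}\{k_{t_1},\ldots,k_{t_N}\}$. We have $Q_Nf=\sum_i a_ik_{t_i}$ exactly when $f-\sum_i a_ik_{t_i}$ is orthogonal to each $k_{t_j}$, that is, when $k(\bt,\bt)\mathbf{a}=f(\bt)$. Therefore
\begin{equation}\label{eq:QN}
(Q_Nf)(s)=k(s,\bt)\,k(\bt,\bt)^{+}f(\bt).
\end{equation}

\section{General Results}\label{sec:general}

We first put \eqref{eq:finite} and \eqref{eq:infinite} in a common form, and then build all of the processes from the same $W$.

\subsection{Construction}\label{sec:constr}

Let $Q_\infty$ be the orthogonal projection onto $V_\infty=\overline{\mathrm{Span}}\{k_t:t\in T_0\}$. The families $\{k_t\}_{t\in T_0}$ in $\cH$ and $\{k_t|_{T_0}\}_{t\in T_0}$ in $\cH(T_0)$ have the same inner products. So $k_t\mapsto k_t|_{T_0}$ extends to a linear isometry $J$ of $V_\infty$ onto $\cH(T_0)$. For $f\in\cH$ and $t\in T_0$,
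\[
(JQ_\infty f)(t)=\langle JQ_\infty f,Jk_t\rangle_{\cH(T_0)}=\langle Q_\infty f,k_t\rangle=f(t),
\]
which says that $JQ_\infty f=f|_{T_0}$. In particular, $h:=J^{-1}((g-\mu)|_{T_0})\in V_\infty$ agrees with $g-\mu$ on $T_0$. It follows that, for all $1\le N\le\infty$,
\begin{equation}\label{eq:common}
\mu^N=\mu+Q_Nh,\qquad k^N(s,t)=\langle (I-Q_N)k_s,(I-Q_N)k_t\rangle .
\end{equation}
Indeed, for finite $N$ apply \eqref{eq:QN} to $f=h$ and $f=k_t$. For $N=\infty$, substitute $k_s|_{T_0}=JQ_\infty k_s$ and $(g-\mu)|_{T_0}=Jh$ in \eqref{eq:infinite}.

By \eqref{eq:common}, the process
\begin{equation}\label{eq:process}
t\longmapsto \mu^N(t)+W\big((I-Q_N)k_t\big)
\end{equation}
is a $\GP(\mu^N,k^N)$. When $N=\infty$ and $t\in T_0$, it equals $\mu(t)+h(t)=g(t)$ almost surely. This recovers the existence result \cite[Theorem 3.1]{BKN}.

\subsection{Connection to Finite Case}

Put $R_N=Q_\infty-Q_N$. This is an orthogonal projection, because $V_N\subset V_\infty$.

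\begin{lemma}\label{lem:strong}
$\|R_Nf\|\to0$ for every $f\in\cH$.
\end{lemma}

\begin{proof}
Since $\|R_N\|\le1$, the $f$ with this property form a closed subspace. It contains $V_\infty^\perp$, on which $R_N$ vanishes. It also contains $k_t$ for each $t\in T_0$, because $\|R_Nk_t\|=\|k_t-Q_Nk_t\|\le\min_{i\le N}\|k_t-k_{t_i}\|\to0$.
\end{proof}

\subsection{Weak Convergence of the Stochastic Process}

\begin{theorem}\label{thm:main}
Suppose that $k$ is H\"older continuous or, more generally, that the prior is sample continuous. Then there are processes $X^N\sim\GP(\mu^N,k^N)$, $1\le N\le\infty$, with continuous paths and on one probability space, such that $\|X^N-X^\infty\|_\infty\to0$ in probability. In particular, $\GP(\mu^N,k^N)$ converges weakly in $C(T)$ to $\GP(\mu^\infty,k^\infty)$.
\end{theorem}

\begin{proof}
The reflections $I-2Q_N$ preserve inner products, so the processes
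\[
Z_t=W(k_t)\qquad\text{and}\qquad Z^N_t=W\big((I-2Q_N)k_t\big),\quad 1\le N\le\infty,
\]
are all copies. Take continuous versions of them by Lemma \ref{lem:copy}, and set
\[
X^N=\mu+Q_Nh+\tfrac12\,(Z+Z^N).
\]
This is a continuous version of \eqref{eq:process}, and $X^N-X^\infty=-R_Nh+\frac12(Z^N-Z^\infty)$.

Fix $\delta>0$ and a finite set $F\subset T$ such that each point of $T$ is at distance less than $\delta$ from $F$. Every $f\in C(T)$ satisfies $\|f\|_\infty\le\max_F|f|+w_\delta(f)$. Apply this to $f=\frac12(Z^N-Z^\infty)$, whose value at $t$ is almost surely $W(R_Nk_t)$. We obtain, almost surely,
\begin{equation}\label{eq:key}
\|X^N-X^\infty\|_\infty\le\|R_Nh\|_\infty+\max_{t\in F}|W(R_Nk_t)|+\tfrac12w_\delta(Z^N)+\tfrac12w_\delta(Z^\infty).
\end{equation}
Since $E|W(f)|\le\|f\|$, and since $Z^N$ and $Z^\infty$ are continuous copies,
\[
E\big[1\wedge\|X^N-X^\infty\|_\infty\big]\le\kappa\|R_Nh\|+\sum_{t\in F}\|R_Nk_t\|+2m(\delta).
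\]
By Lemma \ref{lem:strong}, the right side tends to $2m(\delta)$ as $N\to\infty$. Letting $\delta\to0$ proves convergence in probability in $C(T)$, which implies weak convergence.
\end{proof}

\paragraph{Remarks}
The hypotheses of \cite[Theorem 3.6]{BKN} imply ours, so that theorem is now proved in full.

Sample continuity of the prior cannot be weakened. Suppose that $\GP(\mu^N,k^N)$ has a continuous realization for one finite $N$. Subtract its mean and add $\sum_j\eta_jv_j$, where $\{v_j\}$ is an orthonormal basis of $V_N$ and the $\eta_j$ are new independent standard normal variables. The result is a continuous copy.

The designs need not be nested. The same proof works for any finite sets $D_N\subset T_0$ such that $\mathrm{dist}(t,D_N)\to0$ for each $t\in T_0$.

\subsection{Practical Considerations: An Error Bound}

The concluding section of \cite{BKN} asks about non-asymptotic guarantees. Inequality \eqref{eq:key} supplies one in terms of the largest excess variance,
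\[
\sigma_N^2:=\max_{t\in T}\big(k^N(t,t)-k^\infty(t,t)\big)=\max_{t\in T}\|R_Nk_t\|^2,
\]
which decreases to zero by Lemma \ref{lem:strong} and Dini's theorem. Bounds of the same form for the kriging error of a stationary process are due to Wang, Tuo, and Wu \cite{WTW}; see also \cite{WSH}.

\begin{corollary}
If $k$ is $\gamma$-H\"older continuous and $0<\sigma_N\le1/2$, then
\[
E\|X^N-X^\infty\|_\infty\le\sigma_N\Big(\|(g-\mu)|_{T_0}\|_{\cH(T_0)}+C\sqrt{\log(1/\sigma_N)}\Big),
\]
where $C$ depends only on $k$, $\gamma$, and $T$.
\end{corollary}

\begin{proof}
Take expectations in \eqref{eq:key} with $\delta=\sigma_N^{4/\gamma}$ and $|F|\le C\delta^{-d}$. The first term is at most $\sigma_N\|h\|$, because $(R_Nh)(t)=\langle h,R_Nk_t\rangle$. For $n$ centered normal variables with variances at most $\sigma^2$, the largest absolute value has expectation at most $\sigma\sqrt{2\log(2n)}$ \cite[Section 2.5]{BLM}. So the second term contributes at most $C\sigma_N\sqrt{\log(1/\sigma_N)}$. By \eqref{eq:modulus} in the Appendix, the last two contribute at most $C\delta^{\gamma/4}=C\sigma_N$.
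\end{proof}

\section{Conclusions and Future Directions}\label{sec:final}

A conditioned Gaussian process is, up to its mean, the average of two copies of the centered prior. This one fact gives both the continuity of the projected kernel process and the convergence of its finite approximations. The error of those approximations is controlled by the deterministic quantity $\sigma_N$. A natural next step is to find how fast $\sigma_N$ can decay for particular kernels and sets $T_0$, and which designs attain that rate.

\appendix
\section{Additional Proofs}\label{app}

\subsection{Lemma \ref{lem:holder}}

\begin{proof}
This is Kolmogorov's chaining argument. Below, $C$ denotes constants depending only on $k$, $\gamma$, and $T$. The copy $Y_t=W(k_t)$ satisfies $E(Y_s-Y_t)^2\le C|s-t|^\gamma$. Put $p=\max(1,8d/\gamma)$. As the increments are Gaussian, $(E|Y_s-Y_t|^p)^{1/p}\le C|s-t|^{\gamma/2}$.

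Choose $F_0\subset F_1\subset\cdots$ so that $F_n$ is a maximal subset of $T$ with mutual distances at least $2^{-n}$. Each point of $T$ is within $2^{-n}$ of $F_n$, and $|F_n|\le C2^{nd}$ by comparing volumes. Let
\[
\Delta_n=\max\{|Y_s-Y_t|:\ s,t\in F_n,\ |s-t|\le3\cdot2^{-n}\}.
\]
Bounding $\Delta_n^p$ by the sum over these pairs gives $E\Delta_n\le C|F_n|^{2/p}\,2^{-n\gamma/2}\le C2^{-n\gamma/4}$. Hence $\sum_n\Delta_n<\infty$ almost surely.

For $s$ in the dense set $S=\bigcup_nF_n$, let $\pi_ns$ be a nearest point of $F_n$. Then $\pi_ns=s$ for large $n$, and $|\pi_ns-\pi_{n-1}s|\le3\cdot2^{-n}$. If $s,t\in S$ and $|s-t|<2^{-j}$, then also $|\pi_js-\pi_jt|\le3\cdot2^{-j}$, and telescoping gives
\[
|Y_s-Y_t|\le\Delta_j+2\sum_{n>j}\Delta_n .
\]
Thus $Y|_S$ is almost surely uniformly continuous. As in Lemma \ref{lem:copy}, its continuous extension $\tilde Y$ is a version of $Y$, which proves the lemma. Taking the supremum and then the expectation in the last display also gives
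\begin{equation}\label{eq:modulus}
E\,w_\delta(\tilde Y)\le C\delta^{\gamma/4},\qquad 0<\delta\le1,
\end{equation}
and hence the same bound for every continuous copy.
\end{proof}

\end{document}
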